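\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sS}{\mathsf S}
\newcommand{\bq}{\mathbf q}
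\newcommand{\be}{\mathbf e}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}

\title{Optimal Quasi-Uniform Meshes and Sharp Error Bounds for an Expectation Scheme for Nondegenerate Planar Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation schemes for diffusion equations use piecewise linear interpolation to preserve positivity, and their error bounds therefore contain a term $h^2/\dt$. For $C^3$ solutions of Hamilton--Jacobi--Bellman equations with oblique Robin conditions and $C^{1,1}$ boundary residuals, Xu and Yue proved the bound $C(\dt^{1/2}+h^2/\dt)$, which gives order $2/3$ in $h$. We determine how far this can be improved when the scheme is kept and the quasi-uniform mesh and the time step are chosen freely. We work in the plane, with an invertible, time-independent $C^1$ diffusion factor $\sigma$.

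If the diffusion is uncontrolled and $\dt\ge h^2$, meshes made of overlapping lattices replace $h^2/\dt$ by $h^{4/3}\dt^{-1/3}$. On these meshes the condition $h^2/\dt\to0$ is not needed for such solutions. The new term is optimal. For $h^2\le\dt\le ch$, every quasi-uniform mesh gives an error of at least this order for every $C^4$ solution whose Hessian is definite at a point where the columns of $\sigma$ do not commute.

We also find the optimal worst-case order, over all quasi-uniform meshes and small time steps, for explicit families of control problems whose solutions fill the unit ball of $C^3$. It is exactly $2/3$ when the diffusion is controlled. When only the drift is controlled, it is exactly $4/5$ if the columns of $\sigma$ do not commute, and exactly $1$ if they commute and the domain is simply connected.
\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; oblique Robin boundary condition; semi-Lagrangian scheme; lower error bound; optimal mesh; Lie bracket; numerical diffusion.

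\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 65M15, 65M50, 49L25, 60J10.

\section{Introduction}

A monotone discretization of an anisotropic diffusion on a prescribed grid needs a wide stencil in general \cite{MW,Reisinger}. Semi-Lagrangian and expectation schemes \cite{CF,DJ,CCDS} obtain one by following branches of length $\sqrt{\dt}$ and interpolating linearly at their endpoints. Each interpolation costs $O(h^2)$, so that $h^2/\dt$ accumulates over a fixed time interval. This term imposes the refinement condition $h^2/\dt\to0$ and limits the order of convergence.

Xu and Yue \cite{XY} introduced a scheme of this kind for Hamilton--Jacobi--Bellman (HJB) equations with controlled oblique Robin conditions. It combines Rademacher branches, mirror reflection and $\mathbb P_1$ interpolation on a fitted triangulation. For $C^3$ solutions with $C^{1,1}$ boundary residuals they proved that the maximal nodal error $E$ satisfies
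\begin{equation}\label{eq:XY}
E\le C\bigl(\dt^{1/2}+h^2/\dt\bigr).
\end{equation}
The best resulting rate is $h^{2/3}$, which they describe as conservative because their computations converge faster. Without a spatial grid, mirror reflection has weak order one for smooth nondegenerate linear problems \cite{BGT,LST}. With a grid, the residual $h^2/\dt$ is common to \cite{DJ,CCDS,XY} and to the later Dirichlet estimates of \cite{XY2}.

The triangulation in \eqref{eq:XY} is at the user's disposal, and a branch that ends at a node causes no interpolation error. In one dimension, a change of variables that makes the diffusion constant produces a recombining tree \cite{NR}. In higher dimensions such a change of variables requires the columns of $\sigma$ to commute \cite{AS}. Lattice chains can be built without commutativity by changing the transition law \cite{COA}. We do not know of an earlier result that says what the best mesh achieves for a fixed branch rule with noncommuting columns.

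This paper answers that question in the plane. The meshes are quasi-uniform, and $\sigma=\sigma(x)$ is an invertible $C^1$ matrix field with columns $\sigma_1,\sigma_2$. The diffusion is uncontrolled except where stated. Solutions are classical, with $C^{1,1}$ boundary residuals as in \cite{XY}. The results are the following.

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Meshes that improve on $h^2/\dt$.} For every $\dt\ge h^2$ we construct a mesh, depending only on the domain, $\sigma$, $h$ and $\dt$, on which
\[
E\le C\bigl(\dt^{1/2}+h^{4/3}\dt^{-1/3}\bigr)
\]
for $C^3$ solutions (Theorem~\ref{thm:upper}). For $C^4$ solutions the first term becomes $\dt$. The drift and the boundary condition may be controlled. In particular, the rate $h^{2/3}$ is reached with $\dt\asymp h^2$, when each branch crosses a bounded number of elements.

\item \textbf{A matching lower bound on every mesh.} Consider a $C^4$ solution whose Hessian is definite at a point where $[\sigma_1,\sigma_2]\ne0$. If $\dt\le ch$, then
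\[
E\ge c\min\bigl\{1,\,h^{4/3}\dt^{-1/3}\bigr\}
\]
on every quasi-uniform mesh, including meshes chosen with knowledge of the solution (Theorem~\ref{thm:lower}).

\item \textbf{Exact optimal orders in $C^3$.} We give two families of control problems whose solutions fill the unit ball of $C^3$, and minimize the worst-case error over meshes and small time steps (Theorem~\ref{thm:orders}). With a controlled diffusion, both terms of \eqref{eq:XY} are sharp on every mesh and the optimal order is $2/3$. With a controlled drift only, it is $4/5$ for noncommuting columns, and $1$ for commuting columns on a simply connected domain.

\item \textbf{Instability for small time steps.} For a Neumann problem for the heat equation on the disk, the numerical solution is unbounded as $\dt/h^2\to0$ on every family of quasi-uniform meshes (Proposition~\ref{prop:unstable}). Stability is not asserted in this regime in \cite[Remark~4.4]{XY}.
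\end{enumerate}

We use the standard reading of a positive scheme as a Markov chain \cite{KD}, in which numerical diffusion is the variance of a martingale \cite{DL}. Our treatment of the boundary layer is a barrier version of the counting estimates in \cite{LST,CCDS}. That Lie brackets and enclosed areas obstruct approximation is familiar from the lower bound of Clark and Cameron for strong schemes \cite{CC}. The new ingredients are the overlapping lattices of Proposition~\ref{prop:mesh} and the variance bound of Proposition~\ref{prop:block}.

Section~\ref{sec:prelim} recalls the scheme, Section~\ref{sec:mesh} constructs the meshes, and Section~\ref{sec:chain} studies the chain on an arbitrary mesh. The error bounds are proved in Section~\ref{sec:error}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

Let $\cO\subset\R^2$ be a bounded domain with $C^3$ boundary. Consider
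\begin{equation}\label{eq:HJB}
\begin{cases}
\partial_tu+\inf_{a\in A}\{\cA^au-ru+f\}=0&\text{in }[0,T)\times\cO,\\[2pt]
\sup_{b\in B}\{\gamma\cdot Du+ku-g\}=0&\text{on }[0,T)\times\partial\cO,\\[2pt]
u(T,\cdot)=\Psi&\text{on }\overline\cO,
\end{cases}
\end{equation}
where $\cA^au=\frac12\Tr(\sigma\sigma^\top D^2u)+\mu\cdot Du$. The $2\times2$ matrix $\sigma$ and the data $\mu,r,f$ are functions of $(t,x,a)$. The data $k,g$ are functions of $(t,x,b)$, and $\gamma=\gamma(x,b)$.

\subsection{Basic assumptions}

\begin{enumerate}[label=\arabic*.,ref=\arabic*,leftmargin=2em]
\item\label{A1} The sets $A,B$ are compact and all data are continuous. The coefficients $\sigma,\mu$ are Lipschitz in $(t,x)$, uniformly in $a$, and $r,k\ge0$. The field $\gamma$ is $C^1$, has unit length, and has a positive outward normal component.
\item\label{A2} The matrix $\sigma=\sigma(x)$ does not depend on $(t,a)$. It is $C^1$ on a neighbourhood of $\overline\cO$, where $\lambda|z|\le|\sigma(x)z|\le|z|/\lambda$ for some $\lambda\in(0,1]$ and all $z\in\R^2$.
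\end{enumerate}
Assumption~\ref{A1} is that of \cite{XY} and is always in force. Assumption~\ref{A2} is in force unless we say otherwise. We write $[\sigma_1,\sigma_2]=(D\sigma_2)\sigma_1-(D\sigma_1)\sigma_2$.

\begin{definition}[$C^m$ solution]\label{def:sol}
Let $m\in\{3,4\}$. A $C^m$ solution is a function $u$ that satisfies \eqref{eq:HJB} pointwise, has bounded continuous derivatives up to order $m$ near $[0,T]\times\overline\cO$, and has residuals $\gamma\cdot Du+ku-g$ bounded in $C^{1,1}(\partial\cO)$ uniformly in $(t,b)$.
\end{definition}

\subsection{The fully discrete scheme}

A \emph{fitted mesh}, as in \cite[Section~3]{CCDS}, is a triangulation of a polygonal approximation $\cO_h$ of $\cO$ whose boundary vertices lie on $\partial\cO$, with at most one boundary edge in each triangle. Let $\cM(h,\delta)$ be the set of fitted meshes in which every triangle has diameter at most $h$ and contains a disk of radius $\delta h$. This is what we mean by quasi-uniform.

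The nodes are $\cG_h=\{x_i\}$, the nodal basis is $\{\psi_i\}$, and
\[
I_h[V](y)=\sum_j\psi_j(p_h(y))V_j.
\]
Here $p_h$ projects each curved boundary element onto the corresponding triangle. It is the identity at distance more than $2h$ from $\partial\cO$. Put $\dt=T/N_T$, $t_n=n\dt$, and
\begin{equation}\label{eq:L}
\eps=\sqrt{\dt},\qquad L=(h/\dt)^{1/3},\qquad\text{so that}\qquad h^{4/3}\dt^{-1/3}=hL,\quad h^2/\dt=hL^3 .
\end{equation}

Throughout, $h$ and $\dt$ are smaller than a constant. Constants may depend on the problem and on $\delta$, but never on $h$, $\dt$ or the mesh. In upper bounds they depend on $u,f,g$ only through the bounds in Definition~\ref{def:sol} and $\|f\|_\infty,\|g\|_\infty$.

Let $\xi^1,\dots,\xi^4$ be the elements of $\{-1,1\}^2$. The trial points of an interior node $x_i$ are
\[
X^p=x_i+\dt\,\mu(t_n,x_i,a)+\eps\,\sigma(t_n,x_i,a)\xi^p .
\]
If $X^p\in\overline\cO$, put $\widetilde X^p=X^p$ and $d_p=k_p=g_p=0$. Otherwise write $X^p=\bar x+\frac12d_p\gamma(\bar x,b)$, where $\bar x\in\partial\cO$ is the oblique projection. Then put $\widetilde X^p=X^p-d_p\gamma(\bar x,b)$, and let $k_p,g_p$ be the values of $k,g$ at $(t_n,\bar x,b)$. With $r,f$ evaluated at $(t_n,x_i,a)$, define
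\begin{equation}\label{eq:S}
\cS^{a,b}_{n,i}[V]=\frac1{1+r\dt}\,\frac14\sum_{p=1}^4\Bigl(e^{-k_pd_p}I_h[V](\widetilde X^p)+d_pe^{-k_pd_p/2}g_p\Bigr)+\dt\,f .
\end{equation}
For a boundary node put $y_{i,b}=x_i-\ell_h\gamma(x_i,b)$, where $\ell_h\asymp h$. The scheme of \cite{XY} is $U_i^{N_T}=\Psi(x_i)$ and
\begin{equation}\label{eq:scheme}
U_i^n=\inf_{a,b}\cS^{a,b}_{n,i}[U^{n+1}]\quad(x_i\in\cO),\qquad
U_i^n=\inf_b\frac{I_h[U^n](y_{i,b})+\ell_hg(t_n,x_i,b)}{1+\ell_hk(t_n,x_i,b)}\quad(x_i\in\partial\cO).
\end{equation}
Write $e_i^n=U_i^n-u(t_n,x_i)$ and $E=\max_{n,i}|e_i^n|$. Let $\widehat\cS^{a,b}_{n,i}$ be \eqref{eq:S} with $I_h[V]$ replaced by $u(t_{n+1},\cdot)$.

\begin{lemma}[Known estimates {\cite[Section~3, Theorem~5.2 and its proof]{XY}}]\label{lem:known}
Under Assumption~\ref{A1} alone, the points $\widetilde X^p$ and $y_{i,b}$ lie in $\overline\cO$, the scheme has a unique solution, and $|I_h[\phi]-\phi|\le C\|\phi\|_{C^2}h^2$ on $\overline\cO$. If $u$ is a $C^3$ solution, then \eqref{eq:XY} holds, and
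\begin{align}
\Bigl|\inf_{a,b}\widehat\cS^{a,b}_{n,i}-u(t_n,x_i)\Bigr|&\le C\dt^{3/2}&&(x_i\in\cO),\label{eq:cons3}\\
|e_i^n|&\le\sup_bI_h[|e^n|](y_{i,b})+Ch^2&&(x_i\in\partial\cO).\label{eq:bdry}
\end{align}
\end{lemma}

The proofs of these estimates use no relation between $h$ and $\dt$. If $u$ is a $C^4$ solution and no branch from $x_i$ exits, Taylor's formula and the symmetry of the $\xi^p$ give
\begin{equation}\label{eq:cons4}
\widehat\cS^{a,b}_{n,i}-u(t_n,x_i)=\dt\,(\partial_tu+\cA^au-ru+f)(t_n,x_i,a)+O(\dt^2).
\end{equation}

\subsection{Interpolation variance}

For $y\in\overline{\cO_h}$ define
\[
v(y)=\sum_j\psi_j(y)|x_j-y|^2=\frac12\sum_{j,l}\psi_j(y)\psi_l(y)|x_j-x_l|^2 .
\]
If $p_h(y)=y$ and $\omega_1I\le D^2\phi\le\omega_2I$ on a triangle containing $y$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\tfrac12\omega_1v(y)\le I_h[\phi](y)-\phi(y)\le\tfrac12\omega_2v(y).
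\end{equation}
The next lemma shows that $v$ grows linearly in the distance to the nodes.

\begin{lemma}[Size of the variance]\label{lem:var}
On a mesh in $\cM(h,\delta)$, every interior node is at distance at least $2\delta h$ from all other nodes. For every $y\in\overline{\cO_h}$ and every node $x_j$,
\[
1-\psi_j(y)\ge\min\{1,|y-x_j|/h\},\qquad
2\delta^2h\dist(y,\cG_h)\le v(y)\le h^2\bigl(1-\psi_j(y)\bigr).
\]
If $x_j$ is an interior node, then also $1-\psi_j(y)\le|y-x_j|/(2\delta h)$.
\end{lemma}

\begin{proof}
All altitudes, and hence all edges, have length at least $2\delta h$. Thus $|D\psi_j|\le1/(2\delta h)$, and the triangles around an interior node cover the disk of radius $2\delta h$ about it. This proves the first and last assertions.

If $\psi_j(y)>0$, the identity $y-x_j=\sum_{l\ne j}\psi_l(y)(x_l-x_j)$ gives $|y-x_j|\le h(1-\psi_j(y))$. Finally, $v(y)$ lies between $2\delta^2h^2$ and $h^2/2$ times $1-\sum_l\psi_l(y)^2$. The latter quantity is at least $1-\max_l\psi_l(y)\ge\dist(y,\cG_h)/h$ and at most $2(1-\psi_j(y))$.
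\end{proof}

\section{Construction of the adapted meshes}\label{sec:mesh}

In this section $\dt\ge h^2$, that is, $\eps\ge h$. Fix $\varrho\in C_b^2(\R^2)$ that is positive in $\cO$ and equals the signed distance near $\partial\cO$. Put $d_\eps=C_1\eps$, with $C_1\ge4$ so large that
\[
|X^p-x_i|\le d_\eps,\qquad|\varrho(X^p)-\varrho(x_i)|\le d_\eps
\]
for all trial points. An interior node is a \emph{bulk node} if its distance from $\partial\cO$ exceeds $2d_\eps$, and a \emph{layer node} otherwise. The trial points of a bulk node lie in $\cO$, at distance more than $4h$ from $\partial\cO$.

The variance only needs to be small on average along the paths of the scheme. We express this as follows.

\begin{definition}[Corrector]
A corrector of rate $\kappa\ge0$ is a grid function $\Theta$ such that $0\le\Theta\le Ch^2$ and
\begin{equation}\label{eq:corrector}
\frac14\sum_p\bigl(v+I_h[\Theta]\bigr)(X^p)\le\Theta_i+\kappa\dt
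\end{equation}
for every bulk node $x_i$, every $n$ and every $a\in A$.
\end{definition}

On any mesh, $\Theta=0$ is a corrector of rate $h^2/\dt=hL^3$.

\subsection{Triangulation of a prescribed node set}

Fix
\[
c_0=\frac\lambda{40},\qquad\Lambda=3+\frac2\lambda,\qquad K=\Bigl\lceil\frac{4\Lambda+2}\lambda\Bigr\rceil,\qquad s=\frac{\eps}{K\lceil\eps/h\rceil}.
\]
Then $h/(2K)\le s\le h/K$ and $\eps\in Ks\Z$. Let $\cO^s=\{x\in\cO:\dist(x,\partial\cO)\ge3s\}$. The following lemma is a standard Delaunay argument; compare \cite{Chew,Shewchuk}.

\begin{lemma}[Fitted Delaunay mesh]\label{lem:delaunay}
Let the points of $\cP\subset\cO^s$ have mutual distances at least $c_0s$. Suppose that every $y\in\cO$ with $\dist(y,\partial\cO)\ge(3+1/\lambda)s$ is within $s/\lambda$ of $\cP$. Then $\cP$ is the set of interior nodes of a mesh in $\cM(h,\delta_0)$ whose edges have length at most $4\Lambda s$. The constant $\delta_0>0$ depends only on $\lambda$.
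\end{lemma}

\begin{proof}
Every point of $\overline\cO$ is within $\Lambda s$ of $\cP$. Place nodes on $\partial\cO$ with consecutive arc distances in $[s,2s]$. The chords joining consecutive nodes bound a polygonal domain $\cO_h\supset\cP$. For small $s$, the closed disk having such a chord as diameter contains no node except the two endpoints. Hence every chord is an edge of any Delaunay triangulation of all the nodes. Keep the triangles that lie in $\overline{\cO_h}$.

We claim that their circumcentres lie in $\overline{\cO_h}$. Otherwise a segment from an interior point of a triangle to its circumcentre meets a chord. The open circumdisk contains no node, so this chord cuts it into two parts. The triangle lies in a part that is at most a half-disk. That part is contained in the closed diametral disk of the chord, which would then contain three nodes. This proves the claim.

It follows that all circumradii are at most $\Lambda s+O(s^2)\le2\Lambda s$. The edges have lengths in $[c_0s,4\Lambda s]$, and $4\Lambda s\le h$. The inradius equals the product of the sides divided by twice the product of the circumradius and the perimeter, so it is at least $c_0^3s/(48\Lambda^2)$. Three consecutive boundary nodes have a circumradius bounded below independently of $s$. Therefore no triangle has two boundary edges.
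\end{proof}

\subsection{Overlapping lattices}

The scale of the construction comes from the following balance. Freeze $\sigma$ on a patch of size $\rho$, and take as nodes a lattice that is invariant under the frozen steps. A branch then misses a node by $O(\eps\rho)$, which gives a variance $O(h\eps\rho)$. Leaving the patch costs $O(h^2)$. This should happen only once in $(\rho/\eps)^2$ steps if a path that leaves one patch is likely to land deep inside another. We arrange this by letting the patches overlap. The two costs are equal when $\rho=L\eps$.

\begin{proposition}[Overlapping-lattice mesh]\label{prop:mesh}
If $\dt\ge h^2$, there is a mesh in $\cM(h,\delta_0)$, depending only on $\cO,\sigma,h,\dt$, that has a corrector of rate $Ch^{4/3}\dt^{-1/3}$.
\end{proposition}

\begin{proof}
Steps 1 and 2 define the mesh when $L$ exceeds a constant depending only on $\cO$ and $\sigma$. For smaller $L$, apply Lemma~\ref{lem:delaunay} to $s\Z^2\cap\cO^s$. For any fixed $L_0$, the corrector $\Theta=0$ has rate $hL^3\le L_0^2hL$ when $L\le L_0$. We may therefore assume that $L$ is as large as needed. Put $\rho=L\eps$, so that
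\begin{equation}\label{eq:scales}
s\le h\le\eps=\rho/L,\qquad\rho^2=h/L,\qquad\eps\rho=h/L^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: Separated lattices.}
Consider those $\nu\in\Z^2$ for which $Q_\nu=\rho\nu+[-\rho,\rho]^2$ meets $\cO$. Put $\sigma^\nu=\sigma(\rho\nu)$ and $\cZ_\nu=z_\nu+s\sigma^\nu\Z^2$. We choose the points $z_\nu$ one after another so that
\begin{equation}\label{eq:sep}
\dist(\cZ_\nu\cap Q_\nu,\ \cZ_{\nu'}\cap Q_{\nu'})\ge c_0s\qquad(\nu\ne\nu').
\end{equation}
When $z_\nu$ is chosen, only the earlier indices with $|\nu'-\nu|_\infty\le2$ matter. There are at most $24$ of them. Distinct points of $\cZ_{\nu'}$ are at least $\lambda s$ apart. Hence at most one of them is within $2c_0s=\lambda s/20$ of the disk $B(\rho\nu,\lambda s/4)$, and its $2c_0s$-neighbourhood covers at most $1/25$ of that disk. We can therefore choose $z_\nu$ in the disk at distance at least $2c_0s$ from all these lattices.

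If $x=z_\nu+s\sigma^\nu\bq\in Q_\nu$ with $\bq\in\Z^2$, then $s|\bq|\le C\rho$. The point $x'=z_\nu+s\sigma^{\nu'}\bq$ has the same distance from $\cZ_{\nu'}$ as $z_\nu$. By \eqref{eq:scales}, $|x-x'|\le C\rho^2\le c_0s$. This proves \eqref{eq:sep}.

\medskip\noindent\textbf{Step 2: Sheets.}
A \emph{sheet} is a pair $\sS=(\nu,\alpha)$ with $\alpha\in\{0,\dots,K-1\}^2$. To it we attach a coset and a square,
\[
\cZ_\sS=z_\nu+s\sigma^\nu(\alpha+K\Z^2),\qquad Q_\sS=\rho\nu+[-w_\sS\rho,w_\sS\rho]^2 .
\]
Let $\eta=1/(40K^2)$. The number $w_\sS\in[0.6,0.9]$ depends only on $(\nu\bmod2,\alpha)$, and its $4K^2$ values are chosen at mutual distances at least $3\eta$. We claim that, in the maximum norm,
\begin{equation}\label{eq:two}
\text{each point is within $\eta\rho$ of $\partial Q_\sS$ for at most two sheets $\sS$.}
\end{equation}
The vertical sides have abscissae $\rho(\nu_1\pm w_\sS)$. A left side and a right side are thus at least $0.2\rho$ apart. Suppose that two right sides, or two left sides, of distinct sheets have abscissae closer than $3\eta\rho$. Then $\nu_1=\nu_1'$, $\alpha=\alpha'$, and $\nu_2-\nu_2'$ is even and nonzero. In that case the two squares are at least $0.2\rho$ apart. Hence a point is within $\eta\rho$ of a vertical side of at most one sheet. The same holds for horizontal sides, and \eqref{eq:two} follows.

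Define
\[
\cP=\cO^s\cap\bigcup_\sS(\cZ_\sS\cap Q_\sS).
\]
By \eqref{eq:sep}, the points of $\cP$ are at least $c_0s$ apart and each belongs to exactly one sheet. Every $y\in\cO$ satisfies $|y-\rho\nu|_\infty\le\rho/2$ for some $\nu$. The point of $\cZ_\nu$ nearest to $y$ is within $s/\lambda\le0.1\rho$ of $y$, so it lies in all the squares $Q_{(\nu,\alpha)}$. Thus Lemma~\ref{lem:delaunay} applies to $\cP$ and gives the mesh.

\medskip\noindent\textbf{Step 3: A single branch.}
Choose smooth functions $\theta_\sS:\R^2\to[0,1]$, with $|D^2\theta_\sS|\le C\rho^{-2}$, that equal $1$ outside $Q_\sS$ and $0$ on the concentric square of half-side $(w_\sS-\eta/2)\rho$. Put $\vartheta_j=\theta_\sS(x_j)$ if $x_j$ belongs to the sheet $\sS$, and $\vartheta_j=0$ at boundary nodes. Define
\[
\Theta=h^2\vartheta/c_*,\qquad c_*=c_0/(8K).
\]
Let $x_i$ be a bulk node of the sheet $\sS=(\nu,\alpha)$, and put $Y^p=x_i+\eps\sigma^\nu\xi^p$. Since $\eps\in Ks\Z$ and $\eps=\rho/L$, we have $Y^p\in\cZ_\sS\cap Q_\nu$. Moreover,
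\begin{equation}\label{eq:miss}
|X^p-Y^p|\le C\eps\rho=Ch/L^2\le c_0s/2 .
\end{equation}
In particular $Y^p\in\cO^s$. We show that
\begin{equation}\label{eq:branch}
\bigl(v+I_h[\Theta]\bigr)(X^p)\le\frac{h^2}{c_*}\theta_\sS(Y^p)+\frac{Ch^2}{L^2}.
\end{equation}

\smallskip\noindent\emph{Case A: $Y^p\in Q_\sS$.}
Then $Y^p$ is a node $x_j$ of the same sheet. Lemma~\ref{lem:var} and \eqref{eq:miss} give $1-\psi_j(X^p)\le CL^{-2}$. Hence $v(X^p)\le Ch^2L^{-2}$ and $I_h[\vartheta](X^p)\le\theta_\sS(Y^p)+CL^{-2}$, which proves \eqref{eq:branch}.

\smallskip\noindent\emph{Case B: $Y^p\notin Q_\sS$.}
Then $\theta_\sS(Y^p)=1$. The point $Y^p$ is not a node, and by \eqref{eq:sep} it is at distance at least $c_0s$ from all nodes. So $\dist(X^p,\cG_h)\ge c_0s/2$, and Lemma~\ref{lem:var} gives $\psi_j(X^p)\le1-2c_*$ for all $j$. Two vertices of a triangle containing $X^p$ therefore have weights at least $c_*$.

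These two vertices and $Y^p$ are distinct points with mutual distances at most $(4\Lambda+1)s$. Distinct points of one coset are at least $\lambda Ks\ge(4\Lambda+2)s$ apart. Hence the vertices belong to sheets $\sS',\sS''$ such that $\sS,\sS',\sS''$ are all different.

The segment from $x_i$ to $Y^p$ meets $\partial Q_\sS$, so $X^p$ is within $C\eps\le\eta\rho$ of $\partial Q_\sS$. By \eqref{eq:two}, its distance from one of the other two boundaries, say $\partial Q_{\sS'}$, exceeds $\eta\rho$ in the maximum norm. The vertex of $\sS'$ lies in $Q_{\sS'}$ and is within $h\le\eta\rho/2$ of $X^p$, so $\vartheta$ vanishes there. Consequently $I_h[\vartheta](X^p)\le1-c_*$. Together with $v\le h^2$, this proves \eqref{eq:branch}.

\medskip\noindent\textbf{Step 4: Averaging.}
The four points $Y^p$ have mean $x_i$. Therefore
\[
\frac14\sum_p\theta_\sS(Y^p)\le\vartheta_i+C\eps^2/\rho^2=\vartheta_i+CL^{-2}.
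\]
Averaging \eqref{eq:branch} gives \eqref{eq:corrector} with $\kappa=Ch^2/(L^2\dt)=ChL$.
\end{proof}

\subsection{Commuting columns}

In this case the classical change of variables \cite{NR,AS} provides a single curved lattice.

\begin{proposition}[Curved-lattice mesh]\label{prop:commute}
Let $\cO$ be simply connected and $[\sigma_1,\sigma_2]=0$ in $\cO$. If $\dt\ge h^2$, there is a mesh in $\cM(h,\delta_0)$ on which $\Theta=0$ is a corrector of rate $Ch$.
\end{proposition}

\begin{proof}
The rows of $\sigma^{-1}$ are closed one-forms, so $\sigma^{-1}=D\Phi$ for some $\Phi\in C^2(\cO;\R^2)$ with bounded derivatives. Put $\cP=\{x\in\cO^s:\Phi(x)\in s\Z^2\}$. For small $s$, distinct points $x,x'\in\cO^s$ with $|x-x'|<c_0s$ satisfy $0<|\Phi(x)-\Phi(x')|<s$. Thus the points of $\cP$ are at least $c_0s$ apart.

For $z\in\R^2$, the time-one flow of $\dot x=\sigma(x)z$ adds $z$ to $\Phi$ and moves a point by at most $|z|/\lambda$. Taking $|z|\le s$ verifies the remaining hypothesis of Lemma~\ref{lem:delaunay}. Taking $z=\eps\xi^p$ and starting from a bulk node produces a node at distance $O(\dt)$ from $X^p$. Lemma~\ref{lem:var} gives $v(X^p)\le Ch\dt$.
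\end{proof}

\section{Properties of the interpolated Markov chain}\label{sec:chain}

From now on the mesh is an arbitrary element of $\cM(h,\delta)$, and no relation between $h$ and $\dt$ is assumed unless stated.

\subsection{The chain and its increments}

Fix $x_*\in\cO$ and $R>0$ with $\overline{B_{3R}}\subset\cO$, where $B_R=B(x_*,R)$. A \emph{feedback} assigns a control $a_i^n$ to each time level and each node in $B_{2R}$. With the corresponding trial points, put
\[
(P_nz)_i=\frac14\sum_pI_h[z](X^p),\qquad v_i^n=\frac14\sum_pv(X^p).
\]
The $P_n$ are the transition operators of a Markov chain $(X_j)$ on the nodes, defined until it leaves $B_{2R}$. Each step draws a branch and then a vertex, using the barycentric weights of the trial point. Thus
\begin{equation}\label{eq:chain}
X_{j+1}=X_j+\dt\,\mu+\eps\,\sigma\xi_{j+1}+\zeta_{j+1},\qquad|\zeta_{j+1}|\le h,
\end{equation}
where $\mu,\sigma$ are evaluated at the current time, node and control. The $\xi_j$ are independent and uniform on $\{-1,1\}^2$, and they may all be drawn before the vertices. Given the past and $\xi_{j+1}$, the jump $\zeta_{j+1}$ has mean zero, and its mean square is the value of $v$ at the trial point.

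Fix $c_1>0$ so small that $\eps\le c_1h$ implies $|X^p-x_i|\le\delta h$. In that regime $x_i$ is a nearest node to $X^p$. Since $|X^p-x_i|\ge\lambda\eps$ for small $\dt$, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:small}
v_i^n\ge2\delta^2\lambda h\eps\ge c\dt\qquad\text{if }\eps\le c_1h .
\end{equation}

\subsection{Localization}

The next lemma turns a one-sided residual in a small ball into a lower bound. It makes no use of the boundary condition or of Assumption~\ref{A2}.

\begin{lemma}[Accumulation of a one-sided residual]\label{lem:local}
Fix $0\le t'<t''\le T$ and $\omega>0$. Suppose that, for some feedback and some $\kappa_0\ge0$, the grid functions $z$ and $\cR$ satisfy
\begin{equation}\label{eq:onesided}
z_i^n\le(P_nz^{n+1})_i-\cR_i^n+\kappa_0\dt,\qquad\cR_i^n\ge\omega v_i^n
\end{equation}
whenever $x_i\in B_{2R}$ and $[t_n,t_{n+1}]\subset[t',t'']$. Let $n_*\ge1$ be an integer with $n_*(\eps+h)$ sufficiently small. Suppose that the expected sum of $\cR$ over any $n_*$ consecutive steps in $[t',t'']$, starting from any node in $B_R$, is at least $\kappa n_*\dt$. Then
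\[
\|z\|_\infty+\kappa_0\ge c\min\{1,\kappa\},
\]
where $c>0$ depends only on $T$, $t''-t'$, $R$, $\omega$ and the bounds of $\sigma,\mu$.
\end{lemma}

\begin{proof}
Let $0<\tau<(t''-t')/2$ be a constant to be chosen. Start the chain at the first time level in $[t',t'']$, from a node nearest to $x_*$. Run it for $\lfloor\tau/(n_*\dt)\rfloor$ blocks of $n_*$ steps, but stop as soon as a block ends outside $B_R$. Each step has length $O(\eps+h)$, so the chain stays in $B_{2R}$.

Let $\overline\cR$ be the expected sum of $\cR$ along the stopped path, and let $p_0$ be the probability that the path ends outside $B_R$. Summing \eqref{eq:onesided} gives
\[
\overline\cR\le2\|z\|_\infty+T\kappa_0 .
\]
Each block is run with probability at least $1-p_0$, so $\overline\cR\ge(1-p_0)\kappa\tau/2$. By \eqref{eq:chain} and orthogonality of martingale increments, the mean square displacement is at most $C\tau+2\overline\cR/\omega$. It is at least $p_0R^2/4$. Choose $\tau$ with $C\tau\le R^2/16$. If $p_0\le1/2$, then $\overline\cR\ge\kappa\tau/4$. Otherwise $\overline\cR\ge\omega R^2/32$.
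\end{proof}

\subsection{Variance forced by the Lie bracket}

A lower bound for the average of $v_i^n$ over all nodes would not be enough, because the chain might avoid the nodes where $v_i^n$ is large. We need a bound along the paths from every starting node.

\begin{proposition}[Variance of a block]\label{prop:block}
Suppose that $[\sigma_1,\sigma_2]\ne0$ on $\overline{B_{2R}}$. There are $L_0,c>0$ with the following property. Let $\eps\ge c_1h$, $L\ge L_0$ and $J=\lceil L\rceil$. Then, for every mesh in $\cM(h,\delta)$, every feedback and every starting node $X_0=x\in B_R$,
\[
\E\sum_{j=1}^{J^2}|\zeta_j|^2\ge ch^2 .
\]
\end{proposition}

\begin{proof}
From \eqref{eq:L} and $h\le\eps/c_1$ we have
\begin{equation}\label{eq:J}
h/J\le J^2\eps^2\le8h/J,\qquad J^2(\eps+h)\le Ch^{1/3}.
\end{equation}
In particular, all points considered below lie in $B_{2R}$.

Let $V$ be the matrix with columns $V_1=\sigma_1+\sigma_2$ and $V_2=\sigma_1-\sigma_2$, so that $[V_1,V_2]=-2[\sigma_1,\sigma_2]$. Write $\sigma\xi_j=V\be_j$. Then $S_j=\be_1+\dots+\be_j$ is a simple random walk on $\Z^2$. For $\bq\in\Z^2$ with $|\bq|_\infty\le J^2$, put $y(\bq)=x+\eps V(x)\bq$ and let $Z(\bq)$ be a node nearest to $y(\bq)$. Thus $Z(0)=x$ and $|Z(\bq)-y(\bq)|\le h$. We first show that, with probability bounded below, the chain does not follow $Z(S_j)$ for $J^2$ steps.

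\medskip\noindent\textbf{Step 1: Mismatch around closed loops.}
For a directed lattice edge from $\bq$ to $\bq+\be$ define
\[
\mathbf m(\bq,\be)=Z(\bq)+\eps V(Z(\bq))\be-Z(\bq+\be).
\]
For $J\le l<2J$, let $\Gamma_l$ be the boundary of $[-l,l]^2$, viewed as a counterclockwise cycle of $8l$ directed edges. The values of $Z$ telescope, so
\[
\sum_{\Gamma_l}\mathbf m=\eps\sum_{\Gamma_l}V(Z(\bq))\be .
\]
Since $V$ is $C^1$, $h=O(\eps)$ and $\eps J\to0$ as $h\to0$, we have uniformly on these cycles
\[
V_\beta(Z(\bq))=V_\beta(x)+\eps\sum_{\alpha=1}^2\bq^\alpha\,(DV_\beta)V_\alpha(x)+O(\eps)+o(\eps J).
\]
Here superscripts denote components. On $\Gamma_l$,
\[
\sum\be=0,\qquad\sum\bq^1\be^2=-\sum\bq^2\be^1=4l^2,\qquad\sum\bq^1\be^1=\sum\bq^2\be^2=-2l .
\]
Therefore
\[
\sum_{\Gamma_l}\mathbf m=4l^2\eps^2[V_1,V_2](x)+O(J\eps^2)+o(J^2\eps^2).
\]
For large $L_0$ and small $h$, it follows from \eqref{eq:J} that
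\[
\sum_{\Gamma_l}\bigl(|\mathbf m|-\dt\|\mu\|_\infty\bigr)^+\ge c_2h/J
\]
for some $c_2\in(0,1]$. We can thus choose weights $w(\bq,\be)\ge0$, zero off these cycles, such that
\begin{equation}\label{eq:w}
hw\le\bigl(|\mathbf m|-\dt\|\mu\|_\infty\bigr)^+,\qquad\sum_{\Gamma_l}w=\frac{c_2}J\quad(J\le l<2J).
\end{equation}
In particular $w\le1$.

\medskip\noindent\textbf{Step 2: The random walk collects these weights.}
Put $\Sigma=\sum_{j<J^2}w(S_j,\be_{j+1})$ and $\mathsf G(\bq)=\sum_{j<J^2}\mathbb P(S_j=\bq)$. The local central limit theorem and the standard bound $\mathbb P(S_j=\bq)\le C/(1+j+|\bq|^2)$ (see \cite[Chapter~2]{LL}) give, for large $J$,
\[
\mathsf G(\bq)\ge c\quad(|\bq|_\infty\le2J),\qquad
\mathsf G(\bq)\le C\log\Bigl(2+\frac J{1+|\bq|}\Bigr)\quad(\bq\in\Z^2).
\]
The first bound and \eqref{eq:w} give $\E\Sigma=\frac14\sum\mathsf G(\bq)w(\bq,\be)\ge c$. By the second, a walk started at any $\bq'$ collects in $J^2$ steps an expected weight of at most
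\[
\frac CJ\sum_{l=J}^{2J-1}\log\Bigl(2+\frac J{1+\bigl|l-|\bq'|_\infty\bigr|}\Bigr)\le C' .
\]
The Markov property now gives $\E\Sigma^2\le2(1+C')\E\Sigma$. By the Paley--Zygmund inequality, $\mathbb P(\Sigma\ge\frac12\E\Sigma)\ge c$. Hence
\begin{equation}\label{eq:kill}
\E e^{-\Sigma}\le1-c_3
\end{equation}
for some $c_3>0$ independent of $J$.

\medskip\noindent\textbf{Step 3: The chain departs from $Z(S_j)$.}
Suppose that $S_j=\bq$, $X_j=Z(\bq)$ and $\be_{j+1}=\be$. By \eqref{eq:w}, the trial point is at distance at least $hw(\bq,\be)$ from $Z(\bq+\be)$, whatever the control. By Lemma~\ref{lem:var}, that node is selected with probability at most $1-w(\bq,\be)$. Conditioning on the whole walk and using \eqref{eq:kill}, we obtain
\[
\mathbb P\bigl(X_j=Z(S_j)\text{ for all }j\le J^2\bigr)\le\E e^{-\Sigma}\le1-c_3 .
\]
If $X_j\ne Z(S_j)$, these two nodes are at least $2\delta h$ apart. Since $Z(S_j)$ is a nearest node to $y(S_j)$, this forces $|X_j-y(S_j)|\ge\delta h$.

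\medskip\noindent\textbf{Step 4: Departure requires variance.}
Consider the martingale
\[
N_j=\sum_{l<j}\Bigl(\zeta_{l+1}+\eps\bigl(V(X_l)-V(x)\bigr)\be_{l+1}\Bigr).
\]
By \eqref{eq:chain} and \eqref{eq:J}, it differs from $X_j-y(S_j)$ by at most $J^2\dt\|\mu\|_\infty\le Ch/J\le\delta h/2$. Step~3 and Doob's inequality give
\[
\E|N_{J^2}|^2\ge c_3\delta^2h^2/4 .
\]
On the other hand, \eqref{eq:chain} and $h=O(\eps)$ give $\E|X_l-x|^2\le CJ^2\eps^2$ for $l\le J^2$. By orthogonality,
\[
\E|N_{J^2}|^2\le\E\sum_{j=1}^{J^2}|\zeta_j|^2+CJ^4\eps^4\le\E\sum_{j=1}^{J^2}|\zeta_j|^2+\frac{Ch^2}{J^2}.
\]
Increasing $L_0$ completes the proof.
\end{proof}

\section{Sharp error bounds}\label{sec:error}

\subsection{Upper bound on the adapted meshes}

\begin{proposition}[Error bound from a corrector]\label{prop:barrier}
Let $\dt\ge h^2$, and let a mesh in $\cM(h,\delta)$ have a corrector $\Theta$ of rate $\kappa$. If $u$ is a $C^m$ solution, $m\in\{3,4\}$, then
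\[
E\le C\bigl(\dt^{m/2-1}+h+\kappa\bigr).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: A boundary barrier.}
Put
\[
\varphi(d)=C_2-3d-d_\eps e^{-d/d_\eps},\qquad\phi=\varphi\circ\varrho,
\]
with a constant $C_2$ such that $\phi\ge0$ on $\overline\cO$. The function $\varphi$ is concave. It satisfies $-3\le\varphi'<0$ on $[-d_\eps,\infty)$, $\varphi'\le-2$ on $[0,\infty)$, and $\varphi''\le-e^{-3}/d_\eps$ on $(-\infty,3d_\eps]$. Jensen's inequality and Lemma~\ref{lem:known} give
\begin{equation}\label{eq:jensen}
I_h[\phi]\le\varphi(I_h[\varrho])\le\phi+Ch^2\qquad\text{on }\overline\cO .
\end{equation}

An exiting branch has $-d_\eps\le\varrho(X^p)<0\le\varrho(\widetilde X^p)$. Hence $\phi(\widetilde X^p)\le\phi(X^p)$ for every branch. The four increments $\varrho(X^p)-\varrho(x_i)$ have mean $O(\dt)$. At a layer node their mean square is $\dt|\sigma^\top D\varrho|^2+O(\eps^3)\ge\lambda^2\dt/2$. Taylor's formula for $\varphi$, \eqref{eq:jensen} and $h^2\le\dt$ therefore give, at every interior node and for all controls,
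\begin{equation}\label{eq:phi1}
\frac14\sum_pI_h[\phi](\widetilde X^p)\le\phi(x_i)+C\dt-c\eps\,\mathbf 1_{\{x_i\text{ is a layer node}\}} .
\end{equation}
At a boundary node, obliqueness gives $\varrho(y_{i,b})\ge ch$. Hence, by \eqref{eq:jensen},
\begin{equation}\label{eq:phi2}
I_h[\phi](y_{i,b})\le\phi(x_i)-ch .
\end{equation}

\medskip\noindent\textbf{Step 2: The error recursion.}
The discount and attenuation factors in \eqref{eq:S} are at most one. Let $C_u$ bound $|D^2u|$. By \eqref{eq:cons3}, \eqref{eq:cons4} and \eqref{eq:taylor},
\begin{align*}
|e_i^n|&\le\sup_a\frac14\sum_p\bigl(I_h[|e^{n+1}|]+C_uv\bigr)(X^p)+C\dt^{m/2}&&\text{at bulk nodes},\\
|e_i^n|&\le\sup_{a,b}\frac14\sum_pI_h[|e^{n+1}|](\widetilde X^p)+C(\eps^3+h^2)&&\text{at layer nodes}.
\end{align*}

\medskip\noindent\textbf{Step 3: Comparison.}
Define
\[
W_i^n=\alpha_1(T-t_n)+\alpha_2\phi(x_i)+C_u\Theta_i,
\]
where $\alpha_2=C'(\dt+h)$ and $\alpha_1=C''(\dt^{m/2-1}+\kappa+\alpha_2)$. We choose first $C'$ and then $C''$ large, and prove $|e^n|\le W^n$ by backward induction. This holds for $n=N_T$. Suppose that it holds at level $n+1$.

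At a bulk node, \eqref{eq:corrector} and \eqref{eq:phi1} give
\[
|e_i^n|-W_i^n\le\dt\bigl(-\alpha_1+C\alpha_2+C_u\kappa+C\dt^{m/2-1}\bigr)\le0 .
\]
At a layer node, \eqref{eq:phi1}, $0\le\Theta\le Ch^2$ and $h\le\eps$ give
\[
|e_i^n|-W_i^n\le\dt(-\alpha_1+C\alpha_2)-c\alpha_2\eps+C(\eps^3+h^2)\le0 .
\]
At a boundary node, \eqref{eq:bdry} and \eqref{eq:phi2} give
\[
|e_i^n|-W_i^n\le\max_j\bigl(|e_j^n|-W_j^n\bigr)-c\alpha_2h+Ch^2<\max_j\bigl(|e_j^n|-W_j^n\bigr).
\]
The maximum is therefore attained at an interior node, where it is nonpositive. This closes the induction, and the bound on $W$ gives the result.
\end{proof}

\begin{theorem}[Error bound on adapted meshes]\label{thm:upper}
Under Assumptions~\ref{A1}--\ref{A2}, let $\dt\ge h^2$ and let $u$ be a $C^m$ solution, $m\in\{3,4\}$. On the mesh of Proposition~\ref{prop:mesh},
\[
E\le C\bigl(\dt^{m/2-1}+h^{4/3}\dt^{-1/3}\bigr).
\]
If $\cO$ is simply connected and $[\sigma_1,\sigma_2]=0$ in $\cO$, then $E\le C(\dt^{m/2-1}+h)$ on the mesh of Proposition~\ref{prop:commute}.
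\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:barrier}. In the first bound the term $h$ is absorbed, because $h\le\max\{\dt,hL\}$.
\end{proof}

\subsection{Lower bound on every mesh}

\begin{theorem}[Mesh-independent lower bound]\label{thm:lower}
Under Assumptions~\ref{A1}--\ref{A2}, let $u$ be a $C^4$ solution. Suppose that, at some $(t_*,x_*)\in[0,T]\times\cO$,
\[
[\sigma_1,\sigma_2](x_*)\ne0,\qquad\det D^2u(t_*,x_*)>0 .
\]
For every $\delta>0$ there is $c>0$ such that, for all small $h$, all $\dt\le ch$ and all meshes in $\cM(h,\delta)$,
\[
E\ge c\min\bigl\{1,\,h^{4/3}\dt^{-1/3}\bigr\}.
\]
Consequently, if $\delta\le\delta_0$ and $h^2\le\dt\le ch$, then
\begin{equation}\label{eq:exact}
\inf_{\cM(h,\delta)}E\asymp h^{4/3}\dt^{-1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $R$, $\omega>0$ and $[t',t'']$ so that the bracket does not vanish on $\overline{B_{3R}}$, and either $D^2u\le-4\omega I$ or $D^2u\ge4\omega I$ throughout $[t',t'']\times B_{3R}$. At a node in $B_{2R}$ no branch exits, and for every control
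\begin{multline*}
\cS^{a,b}_{n,i}[U^{n+1}]-u(t_n,x_i)\\
=\frac1{1+r\dt}\,\frac14\sum_p\Bigl(I_h[e^{n+1}]+I_h[u(t_{n+1},\cdot)]-u(t_{n+1},\cdot)\Bigr)(X^p)
+\bigl(\widehat\cS^{a,b}_{n,i}-u(t_n,x_i)\bigr).
\end{multline*}

In the concave case, choose the feedback that attains the infimum in \eqref{eq:HJB}, and put $z=e$. The left-hand side is then at least $e_i^n$, and the last term is $O(\dt^2)$ by \eqref{eq:cons4}. In the convex case, choose the feedback that attains the infimum in \eqref{eq:scheme}, and put $z=-e$. The left-hand side then equals $e_i^n$, and the last term is at least $-C\dt^2$. In both cases \eqref{eq:taylor} yields
\[
z_i^n\le(P_nz^{n+1})_i-\omega v_i^n+C(E+\dt)\dt ,
\]
where the term $CE\dt$ accounts for the discount factor. This is \eqref{eq:onesided} with $\cR=\omega v$ and $\kappa_0=C(E+\dt)$.

If $\eps\le c_1h$, then \eqref{eq:small} and Lemma~\ref{lem:local} with $n_*=1$ give $E+\dt\ge c$. This suffices because $\dt$ is small. If $\eps>c_1h$ and $L\ge L_0$, take $n_*=J^2$, which is allowed by \eqref{eq:J}. By Proposition~\ref{prop:block} we may use $\kappa=ch^2/(J^2\dt)\ge c'hL$. Hence $E+\dt\ge c''\min\{1,hL\}$. The term $\dt=hL^{-3}$ is absorbed when $L$ is large, that is, when $\dt/h$ is small.

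Finally, \eqref{eq:exact} follows from Theorem~\ref{thm:upper} with $m=4$, since $\dt\le hL\le1$ in the stated range.
\end{proof}

\begin{remark}
With the time step $\dt\asymp h^{4/3}$ that balances \eqref{eq:XY}, the best quasi-uniform mesh has order exactly $8/9$ for every solution covered by Theorem~\ref{thm:lower}.

The bracket depends on the factor $\sigma$ and not only on $\sigma\sigma^\top$. However, a smooth commuting factor gives local coordinates in which the metric $(\sigma\sigma^\top)^{-1}$ is Euclidean. If this metric is curved, no smooth change of factor makes the bracket vanish identically.
\end{remark}

\subsection{Optimal orders for \texorpdfstring{$C^3$}{C3} solutions}

The estimate \eqref{eq:XY} is uniform on bounded sets of $C^3$ solutions. We measure its sharpness in the same way. Fix $\cO$, $T$, a matrix field $\sigma(x)$ as in Assumption~\ref{A2}, and $M\ge1$. Take $r=0$ and any uncontrolled $\gamma$ and $k$ satisfying Assumption~\ref{A1}. For $\iota\in\{0,1\}$, let the controls be
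\[
a=(a',a'')\in\R^2\times\R,\qquad|a'|\le M,\qquad0\le a''\le\iota,
\]
with drift $a'$ and diffusion factor $(1+a'')\sigma(x)$. Given $u\in C_b^3(\R^2)$, set
\begin{equation}\label{eq:family}
f=-\cA^au+(a'')^2,\qquad g=\gamma\cdot Du+ku,\qquad\Psi=u .
\end{equation}
Then $u$ is a time-independent $C^3$ solution with zero boundary residual. The value $a''=0$ is optimal, together with any $a'$. For a given mesh and time step, define
\[
E_\iota=\sup\bigl\{E:\|u\|_{C_b^3(\R^2)}\le1\bigr\}.
\]
Only the drift is controlled when $\iota=0$, and Assumption~\ref{A2} holds. The diffusion is also controlled when $\iota=1$.

Fix $x_*\in\cO$, with $[\sigma_1,\sigma_2](x_*)\ne0$ if such a point exists. Fix also $u_0\in C_c^\infty(\R^2)$ with $\|u_0\|_{C^3_b}\le1/2$ and $u_0=-2\omega|x-x_*|^2$ near $x_*$, for some $\omega>0$. Below, $R$ is so small that this formula holds on $B_{3R}$.

\begin{proposition}[The term $\dt^{1/2}$]\label{prop:time}
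There is $M_0$, depending only on $\cO$ and $\sigma$, such that for $M\ge M_0$ and $\iota\in\{0,1\}$,
\[
E_\iota\ge c\,\dt^{1/2}\qquad\text{on every mesh in }\cM(h,\delta).
\]
\end{proposition}

\begin{proof}
We add to $u_0$ a wave whose period is the branch length. Its truncation error changes sign, and the drift is used to move the chain towards the negative part.

\medskip\noindent\textbf{Step 1: Auxiliary functions.}
Let $F_0(\theta)=\cos2\pi\theta$. Choose a smooth $1$-periodic $F_1$ with $F_1'=2\pi^2+2$ outside $(\frac13,\frac23)+\Z$. Since $F_0\le-1/2$ on that set,
\begin{equation}\label{eq:F}
2\pi^2F_0-|F_1'|\le-2\qquad\text{on }\R .
\end{equation}
Let $\chi\ge0$ be smooth and $\Z^2$-periodic, with mean one, and zero near the boundary of $[0,1]^2$. By Fourier series there is a smooth periodic $\Xi$ with $\frac12\Tr(\sigma\sigma^\top(x_*)D^2\Xi)=2(\chi-1)$. Take $R$ so small that
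\begin{equation}\label{eq:Xi}
\tfrac12\Tr\bigl(\sigma\sigma^\top(x)D^2\Xi(y)\bigr)\le2\chi(y)-\tfrac32\qquad(x\in B_{2R},\ y\in\R^2).
\end{equation}

For each cell $Q\subset\cO$ of the grid $\sqrt\eps\,\Z^2$, let $\sigma^Q$ be the value of $\sigma$ at its centre. Let $\theta_Q(x)$ be the first component of $(\sigma^Q)^{-1}x/\eps$. For a smooth $1$-periodic $F$, put
\[
\langle F\rangle(x)=\chi(x/\sqrt\eps)\,F(\theta_Q(x))\qquad(x\in Q),
\]
and $\langle F\rangle=0$ outside these cells. This function is smooth, and $|D^j\langle F\rangle|\le C_j\eps^{-j}$. Define
\[
u=u_0+\beta\eps^3\langle F_0\rangle,\qquad
Y=\beta\eps^2\Bigl(\frac{\langle F_1\rangle}{\lambda M}+\Xi(\cdot/\sqrt\eps)\Bigr).
\]
For a small constant $\beta>0$, we have $\|u\|_{C^3_b}\le1$ and $D^2(u+Y)\le-2\omega I$ on $B_{3R}$.

\medskip\noindent\textbf{Step 2: The one-step defect.}
At a node $x_i\in Q\cap B_{2R}$ use the control
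\[
a''=0,\qquad a'=-\lambda M\varsigma\,\sigma^Q(1,0)^\top,\qquad\varsigma=\sgn F_1'(\theta_Q(x_i)).
\]
Write $\cD\phi=\frac14\sum_p\phi(X^p)-\phi(x_i)$. For a vector $l$ independent of $p$, with $|l|\le C\sqrt\eps$,
\[
\theta_Q(X^p)=\theta_Q(x_i)+\xi^p_1+l\cdot\xi^p-\eps\lambda M\varsigma,\qquad
\frac{X^p-x_i}{\sqrt\eps}=\sqrt\eps\,\sigma(x_i)\xi^p+\eps^{3/2}a' .
\]
The integer $\xi_1^p$ disappears by periodicity, and terms linear in $\xi^p$ average to zero. Taylor's formula gives
\begin{equation}\label{eq:DF}
\cD\langle F\rangle=-\eps\lambda M\varsigma\langle F'\rangle(x_i)+O(\eps),
\end{equation}
with a constant independent of $M$ once $\eps M^2\le1$. If $x_i$ and its trial points are not all in one cell, then $\chi(\cdot/\sqrt\eps)$ vanishes near all five points and \eqref{eq:DF} is trivial.

In particular, $\cD(\eps^3\langle F_0\rangle)=O(\eps^4)$ for fixed $M$. Direct differentiation gives
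\[
\cA^a\bigl(\eps^3\langle F_0\rangle\bigr)=-2\pi^2\eps\langle F_0\rangle+O(\eps^{3/2}).
\]
Also $\cD u_0-\dt\cA^au_0=O(\eps^4)$. Evaluate $\chi$ at $x_i/\sqrt\eps$ and $F_0,F_1'$ at $\theta_Q(x_i)$. Then \eqref{eq:Xi} and \eqref{eq:DF} give
\[
\cD u-\dt\cA^au+\cD Y\le\beta\eps^3\Bigl(\chi\,\bigl(2\pi^2F_0-|F_1'|+2\bigr)-\frac32+\frac CM+o(1)\Bigr).
\]
By \eqref{eq:F}, this is at most $-\beta\eps^3$ if $M\ge M_0:=\max\{1,4C\}$ and $\eps$ is small.

\medskip\noindent\textbf{Step 3: Accumulation.}
Put $z=U-u-Y$ at the nodes. The scheme, \eqref{eq:family} and \eqref{eq:taylor} give
\begin{align*}
z_i^n&\le(P_nz^{n+1})_i+\frac14\sum_p\bigl(I_h[u+Y]-(u+Y)\bigr)(X^p)+\cD u-\dt\cA^au+\cD Y\\
&\le(P_nz^{n+1})_i-\omega v_i^n-\beta\eps\dt .
\end{align*}
Apply Lemma~\ref{lem:local} with $\cR=\omega v+\beta\eps\dt$, $\kappa_0=0$, $n_*=1$ and $\kappa=\beta\eps$. It yields $\|z\|_\infty\ge c\eps$. Since $|Y|\le C\eps^2$, the result follows.
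\end{proof}

\begin{proposition}[The term $h^2/\dt$]\label{prop:space}
On every mesh in $\cM(h,\delta)$, we have $E_1\ge c\min\{1,h^2/\dt\}$. If $\eps\le c_1h$, then also $E_0\ge c$.
\end{proposition}

\begin{proof}
Take $u=u_0$ and $a'=0$. Since $u_0$ is quadratic on $B_{3R}$, every feedback for $a''$ satisfies
\begin{equation}\label{eq:quad}
e_i^n\le(P_ne^{n+1})_i-2\omega v_i^n+\dt\,(a'')^2\qquad(x_i\in B_{2R}).
\end{equation}
If $\eps\le c_1h$, take $a''=0$. Then \eqref{eq:small} and Lemma~\ref{lem:local} give $E_\iota\ge c$ for both values of $\iota$.

Now let $\eps>c_1h$ and $\iota=1$. Put $\beta=\min\{\delta,c_1\lambda,\omega\delta^2\lambda^2/4\}$. The values
\[
a''=0\qquad\text{and}\qquad a''=\frac{\beta h}{\eps|\sigma(x_i)\xi^1|}
\]
are admissible, and they give trial points $X^1$ at distance exactly $\beta h$ from each other. If both points were at distance less than $\beta h/2$ from a node, the two nodes would be distinct and less than $2\delta h$ apart. This is impossible. For one of the two controls, Lemma~\ref{lem:var} therefore gives
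\[
v_i^n\ge\delta^2\beta h^2/4,\qquad\text{and hence}\qquad\dt\,(a'')^2\le\beta^2h^2/\lambda^2\le\omega v_i^n .
\]
Use this control in \eqref{eq:quad}. Lemma~\ref{lem:local} applies with $\cR=\omega v$, $\kappa_0=0$, $n_*=1$ and $\kappa=ch^2/\dt$.
\end{proof}

\begin{theorem}[Optimal worst-case orders]\label{thm:orders}
Consider the families \eqref{eq:family} with $M\ge M_0$, and let $0<\delta\le\delta_0$. For small $h$ and $\dt$, every mesh in $\cM(h,\delta)$ satisfies
\begin{equation}\label{eq:sharp}
c\min\bigl\{1,\,\dt^{1/2}+h^2/\dt\bigr\}\le E_1\le C\bigl(\dt^{1/2}+h^2/\dt\bigr).
\end{equation}
Let $E^*_\iota(h)$ be the infimum of $E_\iota$ over all meshes in $\cM(h,\delta)$ and all time steps below a sufficiently small constant. Then, as $h\to0$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $E_1^*(h)\asymp h^{2/3}$;
\item $E_0^*(h)\asymp h^{4/5}$ if $[\sigma_1,\sigma_2]\not\equiv0$ in $\cO$;
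\item $E_0^*(h)\asymp h$ if $[\sigma_1,\sigma_2]\equiv0$ in $\cO$ and $\cO$ is simply connected.
\end{enumerate}
These orders are attained with $\dt\asymp h^{4/3}$, $\dt\asymp h^{8/5}$ and $\dt\asymp h^2$, respectively.
\end{theorem}

\begin{proof}
Estimate \eqref{eq:sharp} follows from Propositions~\ref{prop:time} and~\ref{prop:space} and from \eqref{eq:XY}. It implies (i). The upper bounds in (ii) and (iii) follow from Theorem~\ref{thm:upper} with $m=3$, taking the stated time steps with $\dt\ge h^2$.

For the lower bound in (ii), Proposition~\ref{prop:time} covers $\dt\ge h^{8/5}$. If $\dt<h^{8/5}$, then $h^{4/3}\dt^{-1/3}\ge h^{4/5}$, and Theorem~\ref{thm:lower} applies to $u_0$. For the lower bound in (iii), use Proposition~\ref{prop:time} if $\eps>c_1h$ and Proposition~\ref{prop:space} otherwise.
\end{proof}

\subsection{Instability for small time steps}

\begin{proposition}[Unbounded numerical solutions]\label{prop:unstable}
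Let $\cO$ be the unit disk, $\sigma=I$, $\mu=0$, $r=f=k=0$, $\gamma(x)=x$, $g=1$ and $\Psi=\frac12|x|^2$, so that $u=\frac12|x|^2+T-t$. If $2\dt\le\delta^2h^2$, then on every mesh in $\cM(h,\delta)$,
\[
U_i^0\ge u(0,x_i)+\delta^2T\frac h{\sqrt{\dt}}\qquad\text{at every node}.
\]
\end{proposition}

\begin{proof}
The polygon $\overline{\cO_h}$ is convex, contains the origin, and lies in the closed disk. The map $p_h$ is the identity on it. The trial points of an interior node are at distance $\sqrt2\eps\le\delta h$ from that node. They therefore lie in $\cO_h$, and Lemma~\ref{lem:var} gives $v(X^p)\ge2\delta^2h\eps$. Since $\widehat\cS_{n,i}=u(t_n,x_i)$, \eqref{eq:taylor} yields
\[
e_i^n\ge\min_je_j^{n+1}+\delta^2h\eps\qquad(x_i\in\cO).
\]
At a boundary node put $y=(1-\ell_h)x_i$. By convexity,
\[
I_h[u(t_n,\cdot)](y)+\ell_h\ge u(t_n,y)+\ell_h=u(t_n,x_i)+\ell_h^2/2 .
\]
Hence $e_i^n>\min_je_j^n$ there, and the minimum is attained at an interior node. Summing over the $T/\eps^2$ time steps proves the claim.
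\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the plane, the bound $C(\dt^{1/2}+h^2/\dt)$ of \cite{XY} is sharp for its class of problems on every quasi-uniform mesh, so the worst-case order $2/3$ cannot be raised. For an uncontrolled, invertible and time-independent diffusion factor, the choice of mesh does matter. Overlapping lattices replace the interpolation term by $h^{4/3}\dt^{-1/3}$ whenever $\dt\ge h^2$, and a nonzero Lie bracket prevents any further reduction for $\dt\le ch$. For the drift-controlled family this gives the exact order $4/5$.

The orders in Theorem~\ref{thm:orders} are worst-case orders, and the solution used in Proposition~\ref{prop:time} depends on $\dt$. Theorem~\ref{thm:lower}, in contrast, concerns each fixed solution. For $C^4$ solutions the adapted meshes improve the bound only when $\dt\ll h$, since Proposition~\ref{prop:barrier} with $\Theta=0$ already gives first order on every mesh for $\dt\asymp h$. We have not treated graded or moving meshes, higher dimensions, or rank-one diffusions such as those in the experiments of \cite{XY}.

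\begin{thebibliography}{99}

\bibitem{AS} Y.~A\"it-Sahalia, Closed-form likelihood expansions for multivariate diffusions, \emph{Ann. Statist.} 36 (2008), 906--937.

\bibitem{BGT} M.~Bossy, E.~Gobet and D.~Talay, A symmetrized Euler scheme for an efficient approximation of reflected diffusions, \emph{J. Appl. Probab.} 41 (2004), 877--889.

\bibitem{CCDS} E.~Calzola, E.~Carlini, X.~Dupuis and F.~J. Silva, A semi-Lagrangian scheme for Hamilton--Jacobi--Bellman equations with oblique derivatives boundary conditions, \emph{Numer. Math.} 153 (2023), 49--84; arXiv:2109.10228.

\bibitem{CF} F.~Camilli and M.~Falcone, An approximation scheme for the optimal control of diffusion processes, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 29 (1995), 97--122.

\bibitem{Chew} L.~P. Chew, \emph{Guaranteed-quality triangular meshes}, Technical Report TR-89-983, Cornell University, 1989.

\bibitem{CC} J.~M.~C. Clark and R.~J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, in \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 25, Springer, 1980, 162--171.

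\bibitem{COA} F.~Cosentino, H.~Oberhauser and A.~Abate, Markov chain approximations to stochastic differential equations by recombination on lattice trees, arXiv:2111.03497, 2021.

\bibitem{DJ} K.~Debrabant and E.~R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, \emph{Math. Comp.} 82 (2013), 1433--1462.

\bibitem{DL} F.~Delarue and F.~Lagouti\`ere, Probabilistic analysis of the upwind scheme for transport equations, \emph{Arch. Ration. Mech. Anal.} 199 (2011), 229--268.

\bibitem{KD} H.~J. Kushner and P.~Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.

\bibitem{LL} G.~F. Lawler and V.~Limic, \emph{Random Walk: A Modern Introduction}, Cambridge University Press, 2010.

\bibitem{LST} B.~Leimkuhler, A.~Sharma and M.~V. Tretyakov, Simplest random walk for approximating Robin boundary value problems and ergodic limits of reflected diffusions, \emph{Ann. Appl. Probab.} 33 (2023), 1904--1960.

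\bibitem{MW} T.~S. Motzkin and W.~Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, \emph{J. Math. Physics} 31 (1952), 253--259.

\bibitem{NR} D.~B. Nelson and K.~Ramaswamy, Simple binomial processes as diffusion approximations in financial models, \emph{Rev. Financ. Stud.} 3 (1990), 393--430.

\bibitem{Reisinger} C.~Reisinger, The non-locality of Markov chain approximations to two-dimensional diffusions, arXiv:1605.06348, 2016.

\bibitem{Shewchuk} J.~R. Shewchuk, Delaunay refinement algorithms for triangular mesh generation, \emph{Comput. Geom.} 22 (2002), 21--74.

\bibitem{XY} H.~Xu and X.~Yue, A positivity-preserving expectation scheme for Hamilton--Jacobi--Bellman equations with oblique Robin boundary conditions, arXiv:2608.11936, 2026.

\bibitem{XY2} H.~Xu and X.~Yue, Error bounds for boundary-stopped positive cubature schemes for Hamilton--Jacobi--Bellman equations, arXiv:2609.17186, 2026.

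\end{thebibliography}

\end{document}
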